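# The Shape of an Ironed Graph: Finsler Uniformization of Sampled Surfaces of Negative Euler Characteristic

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete Ricci flow of Naama, Salamatian and Bronzino keeps the random walk of a graph fixed and adjusts the edge lengths, in order to "iron" the graph onto a space of constant curvature. We identify the geometry it produces on high-degree geometric graphs sampled uniformly from a closed Riemannian surface with $\chi<0$. We work with *ironed metrics*, a nonempty class of fixed points that contains every limit of the flow from positive lengths. As the sample grows, they converge edge by edge to a continuous Finsler metric, which is the unique solution, up to scale, of a fully nonlinear Einstein equation. Their rescaled curvature converges to a constant that is at most $2\pi\chi/\mathrm{area}$. Equality holds, and the limit is Riemannian, exactly when the surface already has constant curvature. Otherwise the ironed graphs contain six-vertex cliques that fit in no Euclidean, hyperbolic or spherical space. For such graphs on any closed manifold of dimension at least two, we also find the scaling limit of the flow started from the geodesic lengths.

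## 1. Introduction

Geometric reasoning about a graph requires a space in which the graph lives. Naama, Salamatian and Bronzino [1] argue that this space should have constant curvature, and propose to reach it by a Ricci flow on the edge lengths. They also ask whether constant curvature spaces suffice, or whether graphs need further model geometries, as 3-manifolds do.

Graphs sampled from a surface are the natural test. Here the expected answer is known, because the normalized Hamilton flow carries every closed surface to constant curvature. We show that on surfaces with $\chi<0$ the discrete flow does select a canonical geometry, but that in general this geometry is not Riemannian.

All results concern uniformly sampled geometric graphs of polynomially large degree (Section 3.1). Results about fixed points concern ironed metrics (Section 3.2). Our contributions are as follows.

1. **A uniformization theorem.** Suppose that $\chi<0$, or that the Gauss curvature is positive and everywhere at least half its mean. Then the surface carries a unique *Ollivier–Einstein* Finsler metric up to scale, and the ironed metrics converge to it. Their curvature obeys a Gauss–Bonnet inequality, with equality only for constant curvature (Theorem 5.9).
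2. **An answer to the embedding question on these surfaces.** If the curvature is constant, ironing recovers the surface from the bare graph. If it is not, the ironed lengths cannot be realized in any Euclidean, hyperbolic or spherical space, even approximately (Theorem 5.11).
3. **The continuum limit of the flow.** On every closed manifold of dimension at least two, the flow started from the geodesic lengths converges to a flow of Finsler metrics that exists for all time (Theorem 4.6).

Section 6 proves subsequential convergence of the ironed metrics for tori without continuous symmetry, and for nearly Einstein manifolds with irreducible holonomy.

## 2. Motivation and background

The curvature and the flow go back to Ollivier [2]. We use the Lin–Lu–Yau curvature [3] in the form given by Münch and Wojciechowski [4]. It is asserted in [1] that on every graph the flow has a unique limit, and that this limit embeds in a constant curvature space. Some restriction is needed, since on a complete graph every metric is a fixed point. We do not use these assertions.

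Li and Münch [5] proved convergence on a finite graph after surgery, and Bai, Liu and Lai [6] treated a continuous-time flow on trees. Völlering [7] studied metrics in which all pairs of states of a Markov chain have the same curvature. These works concern a fixed graph or chain. For random geometric graphs with their original distances, van der Hoorn et al. [8] showed that Ollivier curvature recovers Ricci curvature.

The closest earlier result on the continuous side is Veysseire's formula for the curvature of a diffusion in an unrelated Riemannian metric [9, Theorem 19]. Our operator $\mathcal L$ extends that quantity to Finsler metrics.

We pass to the limit by the method of Barles and Souganidis [10]. That method does not suffice for fixed points, which might degenerate or hide thin networks of cheap edges. To exclude this we use subharmonic quantities near their maxima, in the spirit of Caffarelli's regularity argument for elliptic systems [11].

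## 3. Definitions

### 3.1 Sampled graphs

Let $(M,g)$ be a smooth closed connected Riemannian manifold of dimension $m\ge2$. Write $SM$ for its unit tangent bundle, $P_t=e^{t\Delta}$ for its heat semigroup, $|xy|$ for its distance, and $\overrightarrow{xy}=\exp_x^{-1}y$. Nearby tangent spaces are identified by an orthonormal frame. On a surface, $K$ is the Gauss curvature and $\bar K=2\pi\chi(M)/\mathrm{area}(M)$.

A sequence of *sampled graphs* has finite vertex sets $V_n\subset M$ and radii $\varepsilon=\varepsilon_n\to0$. Two vertices are adjacent when $0<|xy|\le\varepsilon$. Put
$$\tau=\frac{\varepsilon^2}{4(m+2)},\qquad \sigma=\varepsilon^4,\qquad \eta=\varepsilon^7 .$$
We require, for large $n$, a map $\Pi:M\to V_n$ that sends normalized volume to the uniform measure and moves points by at most $\eta$. We may assume that it fixes $V_n$. By [12, Theorem 2], this holds almost surely for $n$ independent uniform points if $\varepsilon_n\ge n^{-1/(8m)}$. Throughout, $n$ is large and the constants $c,C$ do not depend on $n$.

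Let $\omega_x$ be the uniform measure on the neighbors of $x$, and $b_x$ the normalized volume on $B(x,\varepsilon)$. Put $\mu_x=\frac12(\delta_x+\omega_x)$ and $\nu_x=\frac12(\delta_x+b_x)$. Comparing balls of radii $\varepsilon\pm2\eta$ gives, in total variation,
$$\|\omega_{\Pi x}-\Pi_*b_x\|\le C\eta/\varepsilon,\qquad \|\omega_x-\omega_y\|\le C(|xy|+\eta)/\varepsilon. \tag{1}$$

A pair of vertices is *near* if $0<|xy|\le3\varepsilon$. Every path can be cut into *blocks* whose endpoints are at distance in $(\varepsilon,2\varepsilon]$, followed by one block whose endpoints are within $\varepsilon$.

### 3.2 Discrete Ricci curvature and ironed metrics

A *path metric* $d$ is the shortest-path pseudometric of nonnegative edge lengths. Let $W_d$ be the associated transport distance, and let $Td$ be the path metric with edge lengths $W_d(\mu_x,\mu_y)$. The map $T$ is continuous, monotone and homogeneous. By the triangle inequality, $Td(x,y)\ge W_d(\mu_x,\mu_y)$ for all pairs, with equality on edges.

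The next identity is known; see [13]. We will reuse its proof.

**Lemma 3.1.** *On every edge,*
$$2Td(x,y)-d(x,y)=\max\{\omega_yf-\omega_xf:\ f\text{ is 1-Lipschitz},\ f(y)-f(x)=d(x,y)\}.$$

*Proof.* Given a 1-Lipschitz $f$, put $\delta=d(x,y)-f(y)+f(x)\le2d(x,y)$ and
$$\tilde f=\max\{f,\ f(y)+\delta-d(y,\cdot)\}.$$
Then $\tilde f$ is admissible and $0\le\tilde f-f\le\delta$, with values $0$ at $x$ and $\delta$ at $y$. Hence $(\mu_y-\mu_x)\tilde f\ge(\mu_y-\mu_x)f$. Kantorovich duality finishes the proof. ∎

By [4], this says that $Td=d(1-\kappa/2)$ on edges, where $\kappa$ is the Lin–Lu–Yau curvature. So $T$ is one step of the flow of [1], with unit weights and before rescaling.

**Definition.** An *ironed metric* is a path metric $d\ne0$ with $Td=\lambda d$ that is a limit of strictly positive path metrics $u_j$ satisfying $Tu_j\le(\lambda+o(1))u_j$.

**Lemma 3.2.** *Ironed metrics exist. If the normalized flow from positive lengths converges, its limit is an ironed metric.*

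*Proof.* For $\delta>0$, Brouwer's theorem gives edge lengths $u$ of total sum one with $Tu+\delta=\lambda_\delta u$ on edges. They form a positive path metric. Let $\delta\to0$ along a subsequence.

Now suppose that the normalized iterates $d^k$ tend to $d$, so that $Td=\lambda d$. They are positive because the measures $\mu_x$ are distinct. Fix $\lambda'>\lambda$ and $k$, and write $\lambda'^{-j}T^jd^k=c_jd^{k+j}$. Then $c_j\to0$, so $c_Jd^{k+J}\le d^k$ for some $J\ge1$. The path metric $u$ with edge lengths $\min_{0\le j<J}c_jd^{k+j}$ satisfies $Tu\le\lambda'u$ by monotonicity. Finally, $u/\min_{j<J}c_j\to d$ as $k\to\infty$. ∎

We write $d_n$ for any ironed metric of the $n$-th graph, scaled so that its longest edge has length $\varepsilon$. Its edges of positive length all have curvature $\kappa_n=2(1-\lambda_n)$. The rescaled curvature is
$$\hat\kappa_n=(1-\lambda_n)/\tau=2(m+2)\kappa_n/\varepsilon^2 .$$

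A *Finsler metric* is a continuous function $F$ on $TM$ that is a norm on each fibre. We write $d_n\to F$ if $d_n(x,y)=F(\overrightarrow{xy})+o(\varepsilon)$ uniformly over near pairs. Cutting paths into blocks shows that $d_n$ then converges uniformly to the distance $d_F$.

### 3.3 The limit equation

Functions on $SM$ are extended to be positively homogeneous of degree one. Subscripts $x$ and $v$ denote horizontal and vertical derivatives. Take $0\ne v\in T_xM$, an orthonormal basis $(e_i)$ and a skew-symmetric map $A$ of $T_xM$. Let $J_i$ be the Jacobi field along $\exp_x(se_i)$ with $J_i(0)=v$ and $J_i'(0)=Ae_i$. Define
$$\mathcal L_AF(v)=\sum_i\frac{d^2}{ds^2}\Big|_{0}F(J_i(s))=\Delta_xF-F_v(\mathrm{Ric}\,v)+\sum_i\big[2F_{xv}(e_i,Ae_i)+F_{vv}(Ae_i,Ae_i)\big],$$
and $\mathcal LF=\inf_A\mathcal L_AF$. The map $A$ is an infinitesimal rotation used to couple the balls around two nearby points.

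Call $F$ *strictly convex* at $v$ if $F_{vv}>0$ on $v^\perp$. A *Riemannian norm* is $G(v)=\sqrt{h(v,v)}$ with $h$ smooth and positive definite. We need four facts.

**(L1)** $\mathcal L_A(df)=d\Delta f$, by the Weitzenböck formula and the symmetry of $\nabla^2f$.

**(L2)** The quadratic part of $A\mapsto\mathcal L_AF$ is positive definite exactly when $F$ is strictly convex. Indeed, a skew map with range in $\mathbb Rv$ vanishes, and $A=v\wedge v'$ gives $F_{vv}(v',v')$ for orthonormal $v,v'$.

**(L3)** For $w\in C^\infty(M)$ and $|v|=1$, completing the square gives
$$\mathcal L(e^w|\cdot|)=\big(\Delta w+dw(v)^2-\mathrm{Ric}(v,v)\big)e^w .$$
The minimizer satisfies $Av=\nabla w-dw(v)v$.

**(L4)** For each Riemannian norm $G$ there is $p>0$ such that, for all positive $u\in C^\infty(M)$,
$$\mathcal L(uG)\ge(\Delta u-p|\nabla u|^2/u-pu)\,G .$$
This follows from $\mathcal L_A(uG)\ge G\Delta u+u(c|A|^2-C)-C|\nabla u|(1+|A|)$ on $SM$.

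We understand $\partial_tF=\mathcal LF$ on $[0,t_1]\times SM$ in the viscosity sense, testing at times $0<t<t_1$.

- A *subsolution* is bounded, nonnegative and upper semicontinuous. Every smooth $\phi$ touching it from above satisfies $\partial_t\phi\le\mathcal L_A\phi$ at the contact point, for all $A$.
- A *supersolution* is bounded and lower semicontinuous. Every smooth $\phi$ touching it from below, and strictly convex at the contact point, satisfies $\partial_t\phi\ge\mathcal L\phi$ there.

A Finsler metric $F$ is *Ollivier–Einstein* with constant $\kappa$ if $e^{-\kappa t}F$ is both, that is, if
$$\mathcal LF=-\kappa F.$$

**Lemma 3.3.** *Let $H$ be a subsolution and $U$ a supersolution.*

*(a) $U-H$ is a supersolution.*

*(b) If $\inf U>0$ and $H\le U$ at $t=0$, then $H\le U$ for $t<t_1$.*

*Proof.* (a) Suppose that a strictly convex $\phi$ touches $U-H$ from below at $q_0$, with $\mathcal L\phi>\partial_t\phi$. We may assume that the contact is strict. By (L2), $(\mathcal L_A-\partial_t)\phi\ge2\theta(1+|A|^2)$ near $q_0$ for some $\theta>0$. So $H'=H+\phi$ satisfies the subsolution inequality with this margin.

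In coordinates, $\mathcal L_A-\partial_t=\mathrm{tr}(S_AS_A^TD^2)+b_A\cdot D+c_A$. The coefficients are smooth, $S_A$ is affine in $A$, and $b_A,c_A$ are at most quadratic in $A$.

Maximize $H'(q)-U(q')-\frac j2|q-q'|^2$ near $q_0$. At the maximizers, $j|q-q'|^2\to0$ and $H'(q)-U(q')\to0$. The theorem on sums [14, Theorem 3.2] gives a limiting superjet of $H'$ and a limiting subjet of $U$. Both have gradient $j(q-q')$, and their Hessians satisfy $X(\xi,\xi)-Y(\xi',\xi')\le3j|\xi-\xi'|^2$. Hence $\mathcal L_A-\partial_t$, evaluated on the jet of $U$, is at least $(2\theta-o(1))(1+|A|^2)$. By (L2) this jet is strictly convex, so it contradicts the supersolution property.

(b) Put $H_\theta=e^{-\theta/(t_1-t)}H$, which is again a subsolution, and $\psi=\theta e^{-Ct}$ with $C>\max|\mathrm{Ric}|$. Let $\beta=\max(H_\theta+\psi)/U$. Then $\psi|\cdot|$ touches $\beta U-H_\theta$ from below. By (a) and (L3), contact occurs only at $t=0$ or $t=t_1$. Thus $\beta\le1+O(\theta)$. Let $\theta\to0$. ∎

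By (b), all Ollivier–Einstein metrics of $(M,g)$ have the same constant, which we call $\kappa^*$. Touching $F$ from above by a constant gives $\kappa^*\ge\min_{SM}\mathrm{Ric}$.

## 4. Discrete Ricci flow on sampled graphs

### 4.1 One step of the flow

In this subsection $v=\overrightarrow{xy}$. For a smooth $\phi>0$ on $SM$, let $\hat\phi(x,y)=\int_0^1\phi(\dot\gamma)$, where $\gamma$ is the short $g$-geodesic from $x$ to $y$.

**Lemma 4.1.** *Suppose that $d\le\hat\phi+s$ on all oriented edges, with $0\le s\le C\sigma$. Then, for every edge and every $|A|\le C|v|$,*
$$Td(x,y)\le\hat\phi(x,y)+\tau\mathcal L_A\phi(v)+s+O(\varepsilon^3|v|+\eta).$$

*Proof.* Let $O_r$ be $e^{rA}$ followed by parallel transport to $\gamma(r)$. For $|\xi|\le\varepsilon$ put $c_\xi(r)=\exp_{\gamma(r)}O_r\xi$. Its velocity is the endpoint of the Jacobi field with initial data $(\dot\gamma,O_rA\xi)$.

Let $\xi$ be zero with probability $\frac12$, and otherwise uniform in the ball. Its covariance is $2\tau I$, so Taylor's formula gives
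$$\mathbb E\int_0^1\phi(\dot c_\xi)=\hat\phi(x,y)+\tau\mathcal L_A\phi(v)+O(\varepsilon^3|v|).$$
The curve $c_\xi$ has acceleration $O(\varepsilon|v|^2)$. It is therefore $O(\varepsilon|v|^2)$-close in $C^1$ to the geodesic with the same ends. By the first variation formula, the integral equals $\hat\phi(c_\xi(0),c_\xi(1))+O(\varepsilon|v|^3)$.

In exponential coordinates, $b_x$ has density $\rho_x=1+O(\varepsilon^2)$ with respect to the uniform law, and $\rho_y(O_1\xi)-\rho_x(\xi)=O(\varepsilon^2|v|)$. Reweight the uniform part of the law of $\xi$ by $\rho_x$. The integral varies by $O(\varepsilon|v|)$ with $\xi$, so its mean changes by $O(\varepsilon^3|v|)$.

By (1), the laws of $X=\Pi c_\xi(0)$ and $Y=\Pi c_\xi(1)$ are now within $O(\varepsilon^2|v|+\eta/\varepsilon)$ of $\mu_x$ and $\mu_y$. Correcting them costs $O(\varepsilon)$ per unit mass. If $X$ and $Y$ are equal or adjacent, then $d(X,Y)\le\hat\phi(X,Y)+s$. Otherwise $|v|\ge\varepsilon/2$, and passing through a vertex near their midpoint costs a further $s+O(\eta)=O(\varepsilon^3|v|)$. ∎

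A Riemannian norm $G$ has *scale* $r\le1$ if $C^{-1}g\le G^2\le Cg$ and $|\nabla^jG^2|\le C_jr^{-j}$ for all $j$.

**Lemma 4.2.** *Let $G$ have scale $r$, with $\varepsilon/r$ small, and let $xy$ be a near pair. There is a smooth $f$ on $B(x,cr)$, 1-Lipschitz for $d_G$, with $f(y)-f(x)=d_G(x,y)$ and*
$$\mu_yf-\mu_xf=d_G(x,y)+\tau\mathcal LG(v)+O\big((\varepsilon/r)^3|v|+\eta\big).$$
*Moreover, $df=G_v(v)+O(\varepsilon/r)$ within distance $O(\varepsilon)$ of $x$.*

*Proof.* Rescale so that $r=1$. Let $v'$ be the $G$-unit initial velocity of the $G$-geodesic from $x$ to $y$, so that $d_G(x,y)v'=v+O(|v|^2)$. Let $A$ minimize $\mathcal L_AG(v')$. Minimality says that the bilinear form
$$S(X,Y)=G_{xv}(X,Y)+G_{vv}(AX,Y)$$
is symmetric.

Let $f$ be the signed $G$-distance to a hypersurface through $x$ that is $G$-orthogonal to $v'$. Choose its second fundamental form so that $\nabla^2f=S$ on its tangent space. The $G$-gradient $Z$ of $f$ satisfies $df=G_v(Z)$. Differentiating gives
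$$(\nabla^2f-S)(X,Y)=G_{vv}(\nabla_XZ-AX,Y).$$
This symmetric form vanishes on the tangent space and whenever $Y=v'$, so it is zero. Hence $AX-\nabla_XZ\in\mathbb Rv'$.

The curves $J_i$ are therefore tangent to the cone $\mathbb R_+Z$, on which the nonnegative function $G-df$ vanishes. So $\mathcal L_A(G-df)(v')=0$, and (L1) gives $d\Delta f(v')=\mathcal LG(v')$.

Finally, $z\mapsto\nu_zf-f(z)-\tau\Delta f(z)$ is $O(\varepsilon^3)$ in $C^1$, and $\mu_zf-\nu_zf=O(\eta)$ by (1). ∎

Write $d\succeq_sG$ if $d\ge d_G-s$ on all near pairs.

**Lemma 4.3.** *Let $0\le s\le C\sigma$.*

*(a) If $d\succeq_sG$, with $G$ as in Lemma 4.2, then on near pairs*
$$Td(x,y)\ge d_G(x,y)+\tau\mathcal LG(v)-s-O\big((\varepsilon/r)^3|v|+\eta\big).$$

*(b) Let $R$ be large and $t_0=R^2\tau$. Let $G_t$, $t_0\le t\le t_1$, be Riemannian norms uniformly comparable to $|\cdot|$, with $|\partial_t^i\nabla^jG_t^2|\le C_{ij}t^{-i-j/2}$ and $\partial_tG\le\mathcal LG$. If $d\succeq_sG_{t_0}$, then*
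$$T^kd\succeq_{s+C\varepsilon^5}(1-C/R)\,G_{t_0+k\tau}\qquad(t_0+k\tau\le t_1).$$
*For a fixed family that is smooth on $[0,t_1]$, this holds with $t_0=0$ and with $C\varepsilon$ in place of $C/R$.*

*Proof.* (a) Cutting shortest paths into blocks gives $d\ge(1-Cs/\varepsilon)d_G-s$ on all pairs. So on $\operatorname{supp}\mu_x\times\operatorname{supp}\mu_y$ we have $d\ge d_G-s$ if $|v|\le\varepsilon$, and $d\ge d_G-Cs$ otherwise. In the second case $Cs=O(\varepsilon^3|v|)$. Test $W_d(\mu_x,\mu_y)$ against the function of Lemma 4.2.

(b) Iterate (a) with $r=\min(1,\sqrt t)$, using $d_{G_{t+\tau}}=d_{G_t}+\tau\partial_tG(v)+O((\varepsilon/r)^3|v|)$. The relative errors sum to at most $C\sum_k(R^2+k)^{-3/2}\le C/R$. The additive errors sum to $C\eta/\tau$. For a fixed smooth family, take $r=1$. ∎

Very short edges need a separate estimate.

**Lemma 4.4.** *Let $G$ have scale $1$, let $xy$ be an edge, and let $Td\le\lambda d$. Suppose that $d\ge d_G-a$ on all pairs in $\operatorname{supp}\mu_x\cup\operatorname{supp}\mu_y$. Then*
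$$(2\lambda-1)d(x,y)\ge d_G(x,y)-C\varepsilon^2|v|-C\eta-C\big(a+d(x,y)\big)(|v|+\eta)/\varepsilon .$$

*Proof.* Take $f$ from Lemma 4.2, so that $\omega_yf-\omega_xf=d_G(x,y)+O(\varepsilon^2|v|+\eta)$. Let $f_1=\min_z(f(z)+d(z,\cdot))$, with $z$ ranging over the two supports. This function is 1-Lipschitz for $d$ and lies within $a$ of $f$ on the supports. The function $\tilde f_1$ from the proof of Lemma 3.1 lies within $2d(x,y)$ of $f_1$. Apply Lemma 3.1 and (1). ∎

### 4.2 The scaling limit

Consider flows $d_n^k=T^kd_n^0$ that satisfy
$$d_n^k(x,y)\le C(|xy|+\varepsilon^5)\quad\text{on edges, for }k\tau\le t_1. \tag{2}$$
For $v\in SM$ define
$$\overline F_t(v)=\limsup_{\text{edges}}\frac{d_n^k(x,y)-\sigma}{|xy|},\qquad \underline F_t(v)=\liminf_{\text{near pairs}}\frac{d_n^k(x,y)+\sigma}{|xy|},$$
as $n\to\infty$, $k\tau\to t$ and $\overrightarrow{xy}/|xy|\to v$ in $SM$. Edges of length about $\varepsilon/2$ show that $0\le\underline F\le\overline F$.

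**Lemma 4.5.** *$\overline F$ is a subsolution. If $\inf\underline F>0$, then the fibrewise convex envelope $U$ of $\underline F$ is a supersolution.*

*Proof.* Let $\phi$ touch $\overline F$ from above at $q$. If $\overline F(q)=0$, then $q$ is a local minimum of $\phi$ with value zero, and the inequality is immediate. Otherwise modify $\phi$, keeping its 2-jet at $q$, so that it exceeds $\overline F$ everywhere else.

Let $\beta$ be the maximum of $(d_n^k-\sigma)/\hat\phi_{k\tau}$ over edges and times. Along a subsequence $\beta\to1$, and the maximum is attained at a step $k+1$ and an edge $xy$ that converge to $q$. By (2), $|xy|\ge c\sigma$, so $\eta=O(\varepsilon^3|xy|)$. Apply Lemma 4.1 to $\beta\phi_{k\tau}$, with $s=\sigma$ and the map $|xy|A$. Dividing by $\tau|xy|$ and passing to the limit gives $\partial_t\phi\le\mathcal L_A\phi$.

For the second claim, $U$ is lower semicontinuous by Carathéodory's theorem. Let a strictly convex $\phi$ touch $U$ from below at $q=(t,v_0)$, and put $\ell=\phi_v(q)$. By convexity, $U>\ell$ at every other unit vector of that fibre. Carathéodory's theorem then gives $\underline F(q)=U(q)$.

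Subtract $\delta\,\mathrm{dist}(\cdot,q)^2$ from $\phi$. Then define $G_t^2$ near the base point as the quadratic form $\frac12(\phi^2)_{vv}$, evaluated along a vector field through $v_0$, and extend it to $M$. This Riemannian norm has the same 2-jet as $\phi$ at $q$, and it touches $\underline F$ strictly from below.

Let $\beta$ be the minimum of $(d_n^k+\sigma)/d_{G_{k\tau}}$ over the times and near pairs in a small closed neighborhood of $q$. Along a subsequence $\beta\to1$, with minimizers $(k+1,xy)$ converging to $q$ and $|xy|\ge c\sigma$. Take $f$ from Lemma 4.2 for $G_{k\tau}$. All near pairs within $O(\varepsilon)$ of $x$ satisfy
$$\beta(f(z')-f(z))\le d_n^k(z,z')+\sigma .$$
For directions near $v_0$ this follows from minimality. For the other directions it follows from $df=\ell+o(1)$ and $\underline F>\ell$.

Shortest paths between the supports of $\mu_x$ and $\mu_y$ have boundedly many blocks. So the inequality holds between these supports with $C\sigma$ in place of $\sigma$, and this weaker form is needed only when $|xy|>\varepsilon$. As in Lemma 4.3(a), we obtain
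$$d_{G_{(k+1)\tau}}(x,y)\ge d_{G_{k\tau}}(x,y)+\tau\mathcal LG_{k\tau}(\overrightarrow{xy})-O(\varepsilon^3|xy|).$$
Hence $\partial_tG\ge\mathcal LG$ at $q$. Let $\delta\to0$. ∎

**Theorem 4.6.** *On every closed connected $(M,g)$ with $m\ge2$, the problem $\partial_tF=\mathcal LF$, $F_0=|\cdot|$, has a unique positive continuous solution on $[0,\infty)$. Each $F_t$ is a Finsler metric. On sampled graphs with initial edge lengths $|xy|$,*
$$T^kd_n^0(x,y)=F_{k\tau}(\overrightarrow{xy})+o(\varepsilon),$$
*uniformly over near pairs and bounded $k\tau$.*

*Proof.* Lemma 4.1 with $A=0$ gives $d_n^k\le e^{Ck\tau}|xy|+Ck\eta$ on edges. Lemma 4.3(b) applies to $e^{-Ct}|\cdot|$. So (2) holds and $e^{-Ct}\le U\le\underline F\le\overline F\le e^{Ct}$. Lemmas 4.5 and 3.3 give $\overline F\le U$, so the three functions coincide. The upper bound passes from edges to near pairs by subdivision. Uniqueness follows from Lemma 3.3. ∎

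By (L3), the equation agrees with Hamilton's at $t=0$. At later times the operator $\mathcal L$ still refers to the original metric $g$, because the walk is fixed.

## 5. Convergence and Embedding

### 5.1 Convergence

In this subsection the dimension is arbitrary.

**Lemma 5.1.** *If a Riemannian norm satisfies $\mathcal LG\ge-\Lambda G$, then $\limsup\hat\kappa_n\le\Lambda$. Moreover, $\hat\kappa_n$ is bounded and $d_n(x,y)\le C(|xy|+\eta)$ for all pairs.*

*Proof.* Suppose that $\lambda_n<\lambda'=1-\tau(\Lambda+\delta)$ infinitely often. Take a positive $u$ with $Tu\le\lambda'u$. Scale it so that $u\succeq_\sigma G$, with equality at a near pair $xy$. If $|xy|\le\varepsilon^3$, then Lemma 4.4 with $a=\sigma$ gives $\sigma\le C\varepsilon^5$, which is false. So $u(x,y)=(1-O(\varepsilon))d_G(x,y)$, and Lemma 4.3(a) gives $\lambda'\ge1-\tau(\Lambda+C\varepsilon)$. This is a contradiction.

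In particular, $\limsup\hat\kappa_n\le\max\mathrm{Ric}$. For the lower bound, take the multiple of $d_n$ that is at most $|xy|+\sigma$ on all edges, with equality on one. Lemma 4.1 gives $\lambda_n\le1+C\tau$.

The last estimate follows on edges from Lemma 3.1 and (1), and on other pairs by subdividing geodesics. ∎

Pass to a subsequence along which $\hat\kappa_n\to\kappa$. Record the direction $\overrightarrow{xy}/|xy|\in SM$ and the ratio $d_n(x,y)/|xy|$ of each edge with $|xy|\ge\varepsilon^5$. We may assume that these subsets of $SM\times[0,C]$ converge in Hausdorff distance. Let $H(v)$ be the largest limiting ratio at $v$. Then $H$ is upper semicontinuous, $\max H\ge1$, and each value $H(v)$ is attained along the whole subsequence.

Extend $d_n$ to $M$ through $\Pi$. A *blow-up* at $x_0$ is a subsequential, locally uniform limit
$$d_\infty(\xi,\xi')=\lim\varepsilon^{-1}d_n(\exp_{x_n}\varepsilon\xi,\exp_{x_n}\varepsilon\xi'),\qquad x_n\to x_0 .$$
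Blow-ups exist by Lemma 5.1, and they satisfy $d_\infty(\xi,\xi+v)\le H(v)$ for $v\in T_{x_0}M$.

**Lemma 5.2.** *Suppose that, along a subsequence, edges $x_ny_n$ with $|x_ny_n|\ge\varepsilon^5$ have directions tending to $v\in S_{x_0}M$ and ratios tending to $H(v)$. Then every blow-up centered at $x_n$ satisfies*
$$d_\infty(\xi,\xi+sv)=sH(v)\qquad\text{for all }\xi\text{ and all }0\le s\le2.$$

*Proof.* Take maximizers $f_n$ in Lemma 3.1, with $f_n(x_n)=0$. After rescaling, they subconverge to a function $f$ that is 1-Lipschitz for $d_\infty$. Thus $\partial_vf\le H(v)$ almost everywhere.

We may assume that $|x_ny_n|/\varepsilon\to s_0$. In the rescaled coordinates, the signed measures $\varepsilon(b_{y_n}-b_{x_n})/|x_ny_n|$ have bounded mass and converge weakly to $-\partial_v\rho$. Here $\rho$ is the average of the uniform densities on the unit balls centered on the segment $[0,s_0v]$.

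Lemma 3.1 and (1) now give $H(v)=\int\rho\,\partial_vf$. Hence $\partial_vf=H(v)$ almost everywhere on the unit ball, which proves the claim for segments in that ball. For $|\xi|\le\frac12$, the segment from $\xi$ to $\xi+v/2$ gives a new sequence of edges satisfying the hypothesis. Repeating the argument reaches every point. ∎

By the triangle inequality for $d_\infty$, the function $H$ is a seminorm on each fibre. It is also the upper limit of
$$F_n(x,v)=2\varepsilon^{-1}d_n\big(x,\exp_x(\varepsilon v/2)\big),$$
attained along the whole subsequence. Consequently the flows $\lambda_n^kd_n$ have $\overline F_t=e^{-\kappa t}H$, and this is a subsolution.

Given a Riemannian norm $G$, call a near pair $yz$ a *shortcut* if $d_n(y,z)<d_G(y,z)-\varepsilon^5$. Let $B_n=B_n(G,R)$ be the set of points within $R^2\varepsilon$ of an endpoint of a shortcut.

**Lemma 5.3.** *If $G<H$ on $S_{x_0}M$, then for every $R$,*
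$$\lim_{t\to0}\limsup_nP_t1_{B_n}(x_0)=0 .$$

*Proof.* Choose $\beta>1$ with $\beta G<H$ on $S_{x_0}M$. Choose a sufficiently fine net of unit vectors $v_1,\dots,v_J$. Any blow-up that satisfies the conclusion of Lemma 5.2 for all $v_j$ then has $d_\infty(\xi,\xi')\ge\beta G(\xi'-\xi)$ for $|\xi-\xi'|\le2$. Cutting shortest paths into blocks, of which there are boundedly many, extends this inequality to all $\xi,\xi'$.

Put
$$Z_n^j=\{x\in B(x_0,\delta):F_n(x,v_j)\ge H(v_j)-\delta\},$$
and let $Y_n^j$ be its $R^2\varepsilon$-neighborhood. We claim that, for some $\delta>0$, the set $B_n$ misses $\bigcap_jY_n^j$ for all large $n$.

Otherwise there is a subsequence with $\delta\to0$ and with shortcuts $yz$ within $O(R^2\varepsilon)$ of every $Z_n^j$. Lemma 5.2 and the first paragraph give $d_n\ge\beta d_G-o(\varepsilon)$ on $B(y,5\varepsilon)$. This forces $|yz|=o(\varepsilon)$. Lemma 4.4, applied to $\beta G$, then gives $d_n(y,z)\ge d_G(y,z)-C\eta$, a contradiction.

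Now fix $j$. Consider the chain $(X_k,v_k')$ on $SM$ in which $X_k$ moves by $\nu$ and $v'_k$ moves by parallel transport. Use the coupling of Lemma 4.1 with $A=0$ on the edge that defines $F_n(X_0,v_0')$. Its second endpoint lands within $O(\varepsilon^3)$ of $\exp_{X_1}(\varepsilon v_1'/2)$. Since $Td_n=\lambda_nd_n$, we get
$$F_n(X_0,v_0')\le\mathbb E\,F_n(X_1,v_1')+C\varepsilon^2 .$$

Start the chain at points that tend to $(x_0,v_j)$ and along which $F_n\to H(v_j)$. Take $k=\lfloor t/\tau\rfloor$. Then $\mathbb EF_n(X_k,v'_k)\ge H(v_j)-Ct-o(1)$, and the mean squared displacement in $SM$ is at most $Ct$. The functions $F_n$ are bounded, are Lipschitz in $v$ up to $o(1)$, and have upper limit $H(v_j)$ at $(x_0,v_j)$. Markov's inequality therefore gives
$$\lim_{t\to0}\liminf_n\mathbb P(X_k\in Z_n^j)=1 .$$

Put $\psi_t=P_t1_{Y_n^j}$. By Chebyshev's inequality, $\psi_{R^2\tau}\ge1-C/R^2$ on $Z_n^j$. By Taylor's formula, $|\nu\psi_t-\psi_{t+\tau}|\le C(\varepsilon^2/t)^{3/2}$ for $t\ge\tau$. Summing these errors gives
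$$\mathbb P(X_k\in Z_n^j)\le\psi_{(R^2+k)\tau}(X_0)+C/R .$$
So the upper limit in the statement is at most $CJ/R$. The constants $C$ and $J$ do not depend on $R$, while $B_n$ grows with $R$. Hence the limit is zero. ∎

**Proposition 5.4.** *Suppose that $H$ is a norm over a set of positive volume. Then $H$ is an Ollivier–Einstein metric with constant $\kappa$, and $d_n\to H$ along the subsequence.*

*Proof.* Put $s=\varepsilon^{9/2}$ and $t_0=R^2\tau$.

**First step: a uniform lower bound.** For some $c>0$, the set $\Omega$ of points over which $H>c$ has positive volume. Define $B_n$ using $G=c|\cdot|$. By Lemma 5.3, every weak-* limit of $1_{B_n}$ vanishes almost everywhere on $\Omega$. So there is $a>0$, independent of $R$, such that $P_t1_{M\setminus B_n}\ge2a$ for $1\le t\le2$ and large $n$.

Put $\Lambda=\max|\mathrm{Ric}|$ and
$$G_t=\exp\big(N(P_t1_{M\setminus B_n}-a)-\Lambda t\big)\,|\cdot| .$$
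By (L3), this family satisfies the hypotheses of Lemma 4.3(b). We choose $N$ large, then $R$, then $n$.

Take a positive $u$ with $|u-d_n|\le\varepsilon^5$ and $Tu\le(1+C\tau)u$. Let $\theta>0$ be maximal with $u/\theta\succeq_s|\cdot|$, and suppose that $\theta\le ce^{-N}$. Then $u/\theta\succeq_sG_{t_0}$, as two cases show.

- Within $3\varepsilon$ of a shortcut, $P_{t_0}1_{M\setminus B_n}\le C/R^2\le a$. So $G_{t_0}\le|\cdot|$ there.
- On every near pair that is not a shortcut, $u/\theta\ge e^Nu/c\ge e^N|yz|-s$.

Run $\lceil1/\tau\rceil$ steps. Lemma 4.3(b) gives
$$C_1u/\theta\succeq_{2s}\tfrac12e^{Na-2\Lambda}|\cdot|,$$
with $C_1\ge1$ independent of $N$. For large $N$ this implies $u/(2\theta)\succeq_s|\cdot|$, contrary to maximality. Letting $u\to d_n$, we conclude that $d_n\succeq_s\theta_0|\cdot|$ for a fixed $\theta_0>0$. In particular, $H$ is a norm everywhere.

**Second step: the sharp lower bound.** Fix $x_0$ and any Riemannian norm $G$ with $G<H$ on $S_{x_0}M$. Define $B_n$ using this $G$. Take $p$ from (L4), and put $\psi(r)=(1+Nr)^{-1/p}$, with $N$ so large that $\psi(\frac12)G\le\theta_0|\cdot|$.

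Since $\psi\psi''=(p+1)\psi'^2$, the family
$$G_t=e^{-pt}\psi(P_t1_{B_n})\,G$$
satisfies $\partial_tG_t\le\mathcal LG_t$. The same two cases show that $d_n\succeq_sG_{t_0}$. Hence
$$\lambda_n^kd_n\succeq_{2s}(1-C/R)\,G_{t_0+k\tau}.$$
Let $n\to\infty$ with $k\tau\to t$, then let $t\to0$, and then $R\to\infty$. By Lemma 5.3, the lower limit of $(d_n+3s)/|yz|$ over near pairs approaching $x_0$ is at least $G$.

A norm is the supremum of the Euclidean norms strictly below it, and $s=o(\sigma)$. So the flows $\lambda_n^kd_n$ have $\underline F_t=\overline F_t=e^{-\kappa t}H$. Thus $H$ is continuous and $d_n\to H$. Lemma 4.5 gives the equation. ∎

The next estimate will verify the hypothesis of this proposition.

**Lemma 5.5.** *Let $H\not\equiv0$ be a fibrewise seminorm such that $e^{-\kappa t}H$ is a subsolution. Then $\int H^2>0$, $\Delta_xH\ge-C$ in distributions, and*
$$\int_{SM}|\nabla_xH|^2\le\int_{SM}\Big(\kappa+\tfrac12\mathrm{Scal}-\tfrac{m+2}2\mathrm{Ric}(v,v)\Big)H^2. \tag{3}$$

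*Proof.* The linear diffusion semigroup $e^{t\mathcal L_0}$ preserves positivity and smoothness. Apply Lemma 3.3(b) to $e^{t\mathcal L_0}\phi$, with smooth positive $\phi\downarrow H$. This gives $e^{-\kappa t}H\le e^{t\mathcal L_0}H$. The base point of the diffusion has a density, so $H$ cannot vanish over almost every point of $M$.

Differentiating at $t=0$ gives $\Delta_xH\ge-q$ in distributions, where $q=\kappa H-H_v(\mathrm{Ric}\,v)$ is bounded. Hence
$$H-e^{t\Delta_x}H\le\int_0^te^{r\Delta_x}q\,dr.$$
Multiply by $H/t$, integrate, and let $t\to0$. The spectral theorem gives $\int|\nabla_xH|^2\le\int qH$.

For a symmetric map $B$, the divergence theorem gives $\int(H^2)_v(Bv)=\int((m+2)\langle Bv,v\rangle-\operatorname{tr}B)H^2$ on each unit sphere. This yields (3). ∎

### 5.2 Uniformization of surfaces

Now $m=2$. In arguments that involve only the limit equation, we pass to the orientation cover when necessary.

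**Lemma 5.6.** *On every closed surface, $\limsup\hat\kappa_n\le\bar K$. The inequality is strict unless $K$ is constant, or $\chi=0$ and the orientation cover has a nonzero Killing field.*

*Proof.* Solve $\Delta w=K-\bar K$ and put $G_0=e^w|\cdot|$. By (L3), $(\mathcal L+\bar K)G_0=dw(v)^2G_0\ge0$ on $SM$. Lemma 5.1 gives the inequality.

For strictness, let $\tilde g=e^{2w}g$, whose curvature is $e^{-2w}\bar K$. For $\psi\in C^\infty(M)$ consider
$$G_\delta^2=e^{2w+2\delta\psi}g+2\delta\,dw^2 .$$
The derivative of $\mathcal L$ at $G_0$ is $\mathcal L_A$, with $A$ the minimizer in (L3). On the set $Z=\{dw(v)=0\}\subset SM$, the derivative of $(\mathcal L+\bar K)G_\delta$ at $\delta=0$ is therefore $G_0(\Delta\psi+b)$, where
$$b=2e^{-2w}\big|\nabla_v\nabla w+|\nabla w|^2v\big|^2=2e^{-2w}\big|\tilde\nabla^2w(v,\cdot)\big|^2 .$$

Suppose that $b>0$ at a point of $Z$ with $\nabla w\ne0$. Then $b\ge b_0>0$ on the part of $Z$ over a small disc. Choose $\psi$ with $\Delta\psi>0$ outside the disc and $\Delta\psi>-b_0$ inside it. The derivative is then positive near $Z$, while $(\mathcal L+\bar K)G_0$ is positive away from $Z$. So $(\mathcal L+\bar K)G_\delta>0$ for small $\delta>0$, and Lemma 5.1 gives strictness.

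Otherwise $\tilde\nabla^2w(v,\cdot)=0$ whenever $v\perp\nabla w\ne0$. If $w$ is constant, so is $K$. If it is not, the unit normal to its level sets is $\tilde g$-parallel on $\{\nabla w\ne0\}$. Hence $\bar K=0$ and $\tilde g$ is flat. On the universal cover, $\tilde\nabla w$ is constant along the whole line tangent to a regular level set. Two such lines cannot cross, so they are all parallel. Translation along them preserves $w$, and hence $g$. ∎

Trace-free quadratic forms constitute a complex line bundle of curvature $\pm2K$. Write a section as $q=ue^{2i\alpha}$, where $u=|q|$ and $\nabla q=(\nabla u+2iu\nabla\alpha)q/u$.

**Lemma 5.7.** *Suppose that*
$$\kappa<2\max(0,\min K). \tag{4}$$

*(a) Any section of class $W^{1,2}$ with $\int(|\nabla u|^2+u^2|\nabla\alpha|^2)\le\int(\kappa-K)u^2$ is zero.*

*(b) Any $H$ as in Lemma 5.5 is a norm over a set of positive area.*

*Proof.* (a) Integrate $d\,\mathrm{Im}(\bar q\nabla q)$, first for smooth sections and then by density. This gives the Bochner-type inequality
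$$\Big|\int Ku^2\Big|=\Big|\int2u\,du\wedge\nabla\alpha\Big|\le\int\big(|\nabla u|^2+u^2|\nabla\alpha|^2\big).$$
So $\kappa\int u^2\ge\int Ku^2+|\int Ku^2|$. By (4), $u=0$.

(b) Otherwise $H=u|\cos(\vartheta-\alpha)|$ over almost every point, where $\vartheta$ is the fibre angle. Write $|\cos\vartheta|=\sum c_je^{2ij\vartheta}$. Then $c_1\ne0$ and $\sum c_j^2=\sum4j^2c_j^2=\frac12$.

Horizontal differentiation preserves the Fourier modes. Hence $ue^{2i\alpha}\in W^{1,2}$, and the $j$-th mode of $H$ has energy density $c_j^2(|\nabla u|^2+4j^2u^2|\nabla\alpha|^2)$. Summing over $j$ turns (3) into the hypothesis of (a). This contradicts $\int H^2>0$. ∎

Uniqueness has a topological reason.

**Lemma 5.8.** *If $\chi(M)\ne0$, any two Ollivier–Einstein metrics are proportional.*

*Proof.* Suppose that $F_1/F_2$ is not constant. Let $\Sigma_+,\Sigma_-\subset SM$ be the disjoint compact sets where it is largest and smallest.

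We first prove a persistence property. Let $I\subset S_{x_0}M$ be the whole circle, or a closed arc whose endpoints lie outside $\Sigma_+$. We claim that if $I$ meets $\Sigma_+$ over $x_0$, then it does so over all nearby points.

Put $\beta=\max F_1/F_2$. By Lemma 3.3(a),
$$U_N=F_2+N(\beta F_2-F_1)$$
is a stationary supersolution. Over a small disc around $x_0$ it exceeds $cN$ at the endpoints of $I$. Put $\rho_N(x)=\log\min\{cN,\min_IU_N(x,\cdot)\}$.

Let a smooth $w$ touch $\rho_N$ from below at $x$. If $\rho_N(x)=\log cN$, then $w$ has a local maximum at $x$. Otherwise $e^w|\cdot|$ touches $U_N$ from below at an interior point of $I$, and (L3) gives $\Delta w\le K-\kappa^*$. Thus $\Delta\rho_N\le C$.

The functions $\rho_N$ are uniformly bounded below, and they are bounded above at $x_0$. By the mean value inequality, their integrals over a smaller disc are bounded. But $\rho_N\to\infty$ on the open set over which $I$ misses $\Sigma_+$. That set therefore avoids the smaller disc, which proves the claim. The same holds for $\Sigma_-$. In particular, both sets meet every fibre.

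Call a component of $S_xM\setminus(\Sigma_+\cup\Sigma_-)$ a *gap* if it has one endpoint in each set. There are finitely many gaps over $x_0$, and at least two. Mark one point in each. The marked points cut the circle into arcs that alternately meet only $\Sigma_+$ and only $\Sigma_-$. By closedness and persistence, this remains true over nearby points. So the gaps over those points correspond bijectively to the same marked points.

The gaps therefore form a finite covering $\tilde M\to M$. Each gap is an interval, so a partition of unity selects a point in it continuously. This is a unit vector field on $\tilde M$, which forces $\chi=0$. ∎

**Theorem 5.9.** *Let $(M,g)$ be a closed connected surface with $\chi<0$, or with $K\ge\bar K/2>0$. It has exactly one Ollivier–Einstein metric $F$ with $\max_{SM}F=1$. For all sampled graphs and all choices of ironed metrics,*
$$d_n\to F,\qquad \frac{8\kappa_n}{\varepsilon^2}\to\kappa^*,\qquad \min K\le\kappa^*\le\frac{2\pi\chi(M)}{\mathrm{area}(M)} .$$
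*The last inequality is an equality exactly when $K$ is constant, and then $F=|\cdot|$.*

*Proof.* By Lemma 5.6, every limit point of $\hat\kappa_n$ satisfies (4). By Lemma 5.7 and Proposition 5.4, every subsequence of $d_n$ has a further subsequence that converges to an Ollivier–Einstein metric. The normalization of $d_n$ makes its maximum equal to one. Lemma 5.8 identifies all these limits.

The lower bound on $\kappa^*$ was noted after Lemma 3.3. The upper bound and its strictness are Lemma 5.6. If $K$ is constant, then $|\cdot|$ solves the equation by (L3). ∎

### 5.3 Embedding of the graph

**Lemma 5.10.** *Let $F$ be an Ollivier–Einstein metric on a closed surface, with constant $\kappa$ satisfying (4). If $F$ is Euclidean on every fibre, then $K$ is constant.*

*Proof.* Write $F^2=h(v,v)$, with $h$ continuous.

**Regularity.** Lemma 5.5 gives $h\in W^{1,2}$ and $\Delta_xF^2\ge-C$. So $\Delta h+Cg$ is a measure with positive semidefinite values.

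For a Riemannian norm $G$, put $\varrho(x)=\min_{S_xM}F/G$. If $u$ touches $\varrho$ from below, then $uG$ touches $F$ from below. Hence (L4) gives $\Delta\varrho^{-p}\ge-C$ in the viscosity sense, and therefore in distributions.

Choose $G$ so that, near a given point, the smallest eigenvalue of $h$ relative to $G^2$ is simple, with eigenvector $e$. Then $\varrho^{-p}$ is a smooth function of $(x,h)$, whose derivative in $h$ is a negative multiple of $e\otimes e$. The chain rule gives $(\Delta h)(e,e)\le C(1+|\nabla h|^2)$. Use two choices of $G$ with independent eigenvectors. Together with $\Delta h+Cg\ge0$, they give
$$|\Delta h|\le C(1+|\nabla h|^2).$$
A continuous $W^{1,2}$ solution of such a system has Hölder continuous gradient [15, 16]. Hence $h\in W^{2,r}$ for all finite $r$. In particular, $h$ is twice differentiable almost everywhere, and at those points the equation holds classically.

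**The algebraic identity.** Write $A=aJ$, with $J$ the quarter turn, and abbreviate $h(v,v)$ to $h$. We have $\operatorname{tr}F_{vv}=|v|^2\det h/F^3$. Also $\sum_iF_{xv}(e_i,Je_i)=P(v)/F^3$ for a cubic polynomial $P$. Minimizing over $a$ and multiplying the equation by $F^3$ gives
$$\tfrac12h\,\Delta h-\tfrac14\sum_i(\nabla_ih)^2-(K-\kappa)h^2=\frac{P(v)^2}{|v|^2\det h}.$$
The left side is a polynomial in $v$, and $|v|^2$ is irreducible over $\mathbb R$. So $|v|^2$ divides $P$, and hence it divides the left side. The left side therefore vanishes at the null vector $\zeta=e_1+ie_2$.

Write $h(\zeta,\zeta)=u^2e^{2i\alpha}$. Where $u>0$, the vanishing says that the local square root $z=ue^{i\alpha}$ satisfies $\Delta z=(K-\kappa)z$, with covariant derivatives. Thus
$$\Delta u-u|\nabla\alpha|^2=(K-\kappa)u .$$
Multiply by $(u-\delta)_+$, integrate, and let $\delta\to0$. This shows that $ue^{2i\alpha}$ satisfies the hypothesis of Lemma 5.7(a). So $u=0$, which means that $h=e^{2w}g$.

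By (L3), $dw(v)^2$ is then independent of the unit vector $v$. Hence $w$ is constant and $K=\kappa$. ∎

**Theorem 5.11.** *In the setting of Theorem 5.9, suppose that $K$ is not constant. Then $F$ is not Riemannian. Moreover, there is $c>0$ such that, for all large $n$, the graph contains a six-vertex clique with the following property. No six points of a Euclidean, hyperbolic or spherical space, of any dimension and curvature, reproduce its ironed edge lengths within $c\varepsilon$.*

*Proof.* By Lemma 5.10, the parallelogram law fails in some fibre $T_xM$. After replacing $(a,b)$ by $(a+b,a-b)$ if necessary, and scaling, we find $|a|,|b|\le\frac14$ with
$$F(a+b)^2+F(a-b)^2>2F(a)^2+2F(b)^2. \tag{5}$$
The vertices $\Pi\exp_x(\varepsilon\xi)$, for $\xi\in\{0,\pm a,\pm b,a+b\}$, form a clique. Its ironed lengths are $\varepsilon F(\xi-\xi')+o(\varepsilon)$.

In Euclidean or hyperbolic space, the squared diagonals of a quadrilateral sum to at most its squared sides. By (5), the quadrilateral $0,a,a+b,b$ violates this.

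On a sphere the exponential map is 1-Lipschitz, so any points $o,y_1,\dots,y_4$ satisfy $\sum_{i<j}|y_iy_j|^2\le4\sum_i|oy_i|^2$. By (5), the points $0,\pm a,\pm b$ violate this.

Both violations have size of order $\varepsilon^2$, so they survive errors of $c\varepsilon$ in the lengths. ∎

On these graphs, then, the convergence and embedding assertions of [1] cannot both hold, for any positive initial lengths.

## 6. Use Cases: Tori and Nearly Einstein Manifolds

On a flat torus every constant norm is Ollivier–Einstein, so uniqueness fails. Tori without symmetry behave differently.

**Theorem 6.1.** *Let $M$ be a closed connected surface with $\chi=0$ whose orientation cover has no nonzero Killing field. For sampled graphs, $\hat\kappa_n\to\kappa^*<0$. Every subsequence of $d_n$ has a further subsequence converging to a non-Riemannian Ollivier–Einstein metric. The clique obstruction of Theorem 5.11 holds.*

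*Proof.* Lemma 5.6 gives (4). Apply Lemma 5.7, Proposition 5.4 and Lemma 5.10, and recall that the constant $\kappa^*$ is unique. If no uniform $c$ existed for the cliques, a convergent subsequence would contradict the proof of Theorem 5.11. ∎

In any dimension, let $\mathrm{gap}(M)$ be the lowest eigenvalue of $\nabla^*\nabla$ on trace-free symmetric 2-tensors. It is positive exactly when the holonomy is irreducible.

**Theorem 6.2.** *There is $c_m>0$ with the following property. Let $M$ be closed and connected, of dimension $m\ge2$, with*
$$\max_{SM}\mathrm{Ric}-\min_{SM}\mathrm{Ric}<c_m\,\mathrm{gap}(M).$$
*For sampled graphs, $\hat\kappa_n\to\kappa^*$, and every subsequence of $d_n$ has a further subsequence converging to an Ollivier–Einstein metric. If $M$ has constant nonzero sectional curvature, then $d_n\to|\cdot|$.*

*Proof.* Let a nonzero seminorm on $\mathbb R^m$ vanish at a unit vector $e$. Its averages over the latitudes around $e$ are a positive multiple of $\sqrt{1-\langle v,e\rangle^2}$. So its inner product with the spherical harmonic $\langle v,e\rangle^2-1/m$ is negative. By compactness, its component of degree two carries at least a fixed fraction $a_m>0$ of its squared $L^2$ norm.

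Suppose that $H$ is degenerate over almost every point. Horizontal differentiation preserves the decomposition into spherical harmonics, so the left side of (3) is at least $a_m\,\mathrm{gap}(M)\int H^2$. Since $\kappa\le\max\mathrm{Ric}$, the right side is at most $\frac{m+2}2(\max\mathrm{Ric}-\min\mathrm{Ric})\int H^2$. This is impossible for $c_m=2a_m/(m+2)$, so Proposition 5.4 applies.

In constant nonzero curvature, (3) gives $\nabla_xH=0$. The holonomy contains $SO(m)$, so $H$ is constant on $SM$. ∎

## 7. Conclusion

For high-degree uniform samples of a closed surface with $\chi<0$, ironing selects one limiting geometry, independent of the initial lengths. Unless the surface already has constant curvature, this geometry is a non-Riemannian Finsler metric. In some tangent planes the law of cosines then fails, so constant discrete curvature does not justify the geometric inference that motivates [1].

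Several questions remain open here. We have not proved convergence of the flow on each finite graph, rates of convergence, or anything for sparse or nonuniform samples. We also do not know whether the limit on a torus without symmetry is unique, or when the ironed metrics degenerate on unpinched spheres and in higher dimension.
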